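# Powerball Coordinate Methods Amplify Heterogeneity: A Sharp Condition-Number Threshold and the Optimal Dimension Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the long-run error of ZOOM-PB, the decentralized zeroth-order coordinate method with the powerball transformation, depends on the dimension $p$. Let $\gamma\in(0,1)$ be the powerball exponent, and let $\sigma$ bound the noise and the heterogeneity of the agents. Every equilibrium of the averaged method has gradient norm at most $\sigma$, but the method need not approach an equilibrium. On strongly convex problems its error has a phase transition at an explicit condition number $\kappa_\gamma$, equal to $17+12\sqrt2$ for $\gamma=1/2$. Below $\kappa_\gamma$ the error is $\mathcal O(\sigma)$ in every dimension. For each fixed condition number above $\kappa_\gamma$, a fixed number of strongly convex agents can keep the method on an attracting cycle with gradient norm at least $p^{a}\sigma$, where $a>0$. As the condition number grows, $a$ tends to $(1-\gamma)/(2+2\gamma)$, which matches an upper bound valid for all smooth non-convex problems.

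## 1. Introduction

Decentralized optimization has been studied since the early work on distributed computation [1] and on consensus-based gradient methods [2]. In its stochastic form, $n$ agents on a network solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)],\tag{1}$$

and agent $i$ has access only to $F_i$.

In applications such as black-box attacks on neural networks [3], the agents observe function values only. Zeroth-order (ZO) methods for (1) include ZONE-M [4], ZODPDA [5] and the coordinate method ZOOM [6]. Tight lower bounds for centralized ZO problems were recently obtained in [7]. To accelerate ZOOM, Zhang et al. [6] pass each local gradient estimate through the powerball map $t\mapsto\operatorname{sgn}(t)|t|^\gamma$ of [8]. They call the result ZOOM-PB and state the rate $\mathcal O(\sqrt{p/(nT)})$ for it.

A nonlinear map does not commute with averaging, however. Sign and normalized methods are known to miss the minimizer under skewed noise or heterogeneous data [11, 12, 13]. Convergence can be recovered with symmetric noise [14] or a growing clipping radius [15]. Non-affine aggregation can also destroy monotonicity [16], and the averaged update need not be gradient-like [17]. These negative results show that an error can remain, but they do not determine how it scales with $p$.

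There are two natural guesses. An analysis of equilibria gives an error of order $\sigma$. The descent analyses of sign and powerball SGD [9, 10] instead multiply $\sigma$ by a power of $p$. That factor might be a by-product of the non-Euclidean norms they use, and one would expect it to disappear on well-conditioned problems.

In this paper we show that the factor is real, and we find the condition number at which a power of $p$ first appears. In particular, the rate stated for ZOOM-PB in [6] fails for every $\gamma<1$. To our knowledge, neither the amplification nor the threshold was known, even for centralized powerball SGD.

The mechanism is a cascade. A coordinate that is too slow to follow a fast, skewed oscillation of its partial derivative is displaced by up to a factor $b_\gamma$ times the size of that oscillation. If this size varies slowly, the coordinate performs a slower oscillation of its own. A function with condition number $\kappa$ can convert the motion of one block of coordinates into a gradient oscillation in another block, with gain up to $(\kappa-1)/(2\sqrt\kappa)$. Finally, under the powerball map, a vector concentrated on fewer coordinates relaxes more slowly. About $\log p$ stages can therefore be chained, and they amplify the heterogeneity when the product of the two factors exceeds one.

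We use several existing ideas. Steering a slow variable by fast oscillations is the principle of vibrational control [20], and stacking oscillations on many scales goes back to Nash [21]. Building a counterexample by interpolating a function [18] along a symmetric cycle follows work on the heavy-ball method [19]. The dimension-free bound is a small-gain argument [22], and the passage from a flow to the iterates is the ODE method [23].

## 2. Background and Assumptions

This section fixes the network, the function classes, the estimator and the constants. We write $\|\cdot\|$ for the Euclidean norm.

### 2.1. Graph Theory

The agents are the vertices of a weighted undirected graph $\mathcal G$ with Laplacian $L$. The largest eigenvalue of $L$ is $\rho(L)$, and its smallest positive eigenvalue is $\rho_2(L)$. If $\mathcal G$ is connected and $0<\alpha\le1/\rho(L)$, then $I-\alpha L$ preserves averages and contracts zero-sum vectors by the factor $1-\alpha\rho_2(L)$.

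### 2.2. Smooth Function

A function is $L_f$-smooth if its gradient is $L_f$-Lipschitz. It is *$\kappa$-conditioned* if it is $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$. Put

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad r=r(\kappa)=\frac{\kappa-1}{2\sqrt\kappa}=\frac{\theta}{\sqrt{1-\theta^2}}.$$

We use the interpolation theorem of [18]. Finitely many triples $(x_j,g_j,\phi_j)$ are the points, gradients and values of a convex $\ell$-smooth function on $\mathbb R^p$ if and only if

$$\phi_k\ge\phi_j+\langle g_j,x_k-x_j\rangle+\frac1{2\ell}\|g_k-g_j\|^2\quad\text{for all }j,k.\tag{2}$$

The same holds for continuous data on an arbitrary set. To see this, interpolate increasing finite parts of a countable dense subset and apply the Arzelà–Ascoli theorem.

### 2.3. Gradient Approximation

Let $\mathcal S$ be a uniformly random set of $n_c$ coordinates, independent of $\xi_i$. The estimator of [6] is

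$$g_i^e=\frac p{n_c}\sum_{j\in\mathcal S}Y_{ij}\mathbf e_j,\tag{3}$$

where $Y_{ij}$ is the forward or central difference quotient of $F_i(\cdot,\xi_i)$ along $\mathbf e_j$, with step $\delta$. For $L_f$-smooth samples, either quotient is within $L_f\delta/2$ of the partial derivative.

### 2.4. Powerball Function

Fix $0<\gamma<1$ and let $\psi(t)=\operatorname{sgn}(t)|t|^\gamma$ act coordinatewise. This function is multiplicative, and for $s>t$,

$$\gamma\max\{|s|,|t|\}^{\gamma-1}(s-t)\le\psi(s)-\psi(t)\le2(s-t)^\gamma.\tag{4}$$

Define

$$b_\gamma=\max_{s>0}\frac{\sinh((1-\gamma)s)}{\cosh s},\qquad \vartheta=\frac1{\sqrt{1+b_\gamma^2}},\qquad \kappa_\gamma=\frac{1+\vartheta}{1-\vartheta},\qquad a_\gamma=\frac{1-\gamma}{2(1+\gamma)}.\tag{5}$$

Taking $s=1$ gives $b_\gamma\ge(1-\gamma)/2$, and convexity of $\sinh$ gives $b_\gamma\le1-\gamma$. In particular $\kappa_\gamma>5$. The conditions $\kappa>\kappa_\gamma$, $\theta>\vartheta$ and $rb_\gamma>1$ are equivalent.

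### 2.5. Assumptions

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** $f$ attains its minimum $f^*$.

**Assumption 3.** Almost every sample $F_i(\cdot,\xi_i)$ is $L_f$-smooth.

**Assumption 4.** For all $i$ and $x$, $\nabla F_i(x,\xi_i)$ has mean $\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_1^2$.

**Assumption 5.** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_2$.

These are the assumptions of [6], except that we bound only the total variance. We put $\sigma^2=\sigma_1^2+\sigma_2^2$.

## 3. Main Results

### 3.1. Algorithm Description

**Algorithm 1 (ZOOM-PB [6]).** All agents start at a point $x_0$. For $k=0,\dots,T-1$, each agent $i$ does the following.

1. Exchange $x_{i,k}$ with its neighbors.
2. Form $g^e_{i,k}$ at $x_{i,k}$ by (3), with fresh randomness and difference step $\delta_k$.
3. Set $x_{i,k+1}=x_{i,k}-\alpha\sum_jL_{ij}x_{j,k}-\eta\,\psi(g^e_{i,k})$.

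We take $0<\alpha\le1/\rho(L)$, $\eta=\sqrt{n/(pT)}$ and $0<\delta_k\le c_\delta(k+1)^{-1/4}$, which covers the tuning in [6]. Let $\bar x_k$ be the network average. The *long-run error* and the *mean field* are

$$\mathrm{Err}=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x_k)\|,\qquad M(x)=\frac1n\sum_{i=1}^n\mathbb E\,\psi(\nabla F_i(x,\xi_i)).$$

### 3.2. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(a) Every zero of $M$ satisfies $\|\nabla f(x)\|\le b_\gamma\sigma$.*

*(b) Without any convexity, $\mathrm{Err}\le(52/\gamma)\,b_\gamma\,p^{a_\gamma}\sigma$.*

*(c) If $f$ is $\kappa$-conditioned with $\kappa<\kappa_\gamma$, then $\mathrm{Err}\le2\sigma/\sqrt{\vartheta^2-\theta^2}$.*

**Theorem 2.** *For every $\kappa>\kappa_\gamma$ there are an integer $n$ and an exponent $a(\kappa)>0$ with the following property. For all sufficiently large $p$, there are $\kappa$-conditioned functions $f_1,\dots,f_n$ on $\mathbb R^p$ with a common $\mu$, satisfying Assumption 5 with $\sigma_2=\sigma>0$, and a point $x_0$, such that Algorithm 1 with the noiseless oracles $F_i=f_i$ satisfies*

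$$\lim_{T\to\infty}\mathbb P\Big(\min_{k\le T}\|\nabla f(\bar x_k)\|\ge p^{a(\kappa)}\sigma\Big)=1.$$

*This holds for every connected graph on the $n$ agents, every $n_c$ and both difference quotients. Moreover, $a(\kappa)=a_\gamma-\mathcal O(1/\log\kappa)$ as $\kappa\to\infty$.*

**Remark 1.** Theorem 2 shows that the threshold in Theorem 1(c) and the exponent in Theorem 1(b) are both optimal. By Theorem 1(a), no example based on a biased equilibrium could show this. Part (b) is a decentralized ZO version of the descent bounds in [9, 10]. The main new statements are part (c) and Theorem 2.

**Remark 2.** The proof of [6, Theorem 2] treats $\psi(g^e)$ as having the same mean as $g^e$, in step (b) of its appendix. This is valid in general only for $\gamma=1$.

**Remark 3.** Noise can replace heterogeneity in Theorem 2. Let every agent evaluate $f_\xi$, with $\xi$ uniform on $\{1,\dots,n\}$. Then $\sigma_2=0$, $\sigma_1\le\sigma$, and both $M$ and the proof are unchanged. The same proof covers a single agent with sample gradients, which is powerball SGD [9].

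The proofs rest on four lemmas.

**Lemma 1.** *There is $\lambda>0$ such that, for all real $x$ and $y$,*

$$\lambda\operatorname{sgn}(x)|x|^{2-\gamma}\psi(y)\ge\vartheta^2x^2-(y-x)^2.\tag{6}$$

*Proof.* Take $y_+,y_->0$ and write $y_-/y_+=e^{-2s}$. Let $Y$ take the values $y_+$ and $-y_-$ with probabilities proportional to $y_+^{-\gamma}$ and $y_-^{-\gamma}$. Then $\mathbb E\psi(Y)=0$, and direct calculation gives

$$\frac{\mathbb EY}{\sqrt{\operatorname{Var}Y}}=\frac{\sinh((1-\gamma)s)}{\cosh s}.\tag{7}$$

Hence $\mathbb E(Y-1)^2\ge(\mathbb EY)^2/b_\gamma^2+(\mathbb EY-1)^2\ge\vartheta^2$. With $\varphi(y)=(y-1)^2-\vartheta^2$, this reads

$$\varphi(y_+)y_+^{-\gamma}+\varphi(-y_-)y_-^{-\gamma}\ge0.$$

The number $\lambda=\inf_{y>0}\varphi(-y)y^{-\gamma}$ is positive, and it satisfies $\varphi+\lambda\psi\ge0$. This is (6) for $x=1$. The general case follows by scaling. ∎

**Lemma 2.** *Let $Y$ have mean $\bar y$ and variance $s^2$. If $\mathbb E\psi(Y)=0$, then $|\bar y|\le b_\gamma s$. In all cases,*

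$$\bar y\,\mathbb E\psi(Y)\ge\frac\gamma4|\bar y|^{1+\gamma}-13(b_\gamma s)^{1+\gamma}.\tag{8}$$

*Proof.* For the first claim, take expectations in (6) with $x=\bar y/(1-\vartheta^2)$.

For (8), assume $\bar y\ge0$. Put $Z=Y-\bar y$ and let $y_0$ solve $\mathbb E\psi(y_0+Z)=0$, so that $|y_0|\le b_\gamma s$. If $\bar y\le2b_\gamma s$, then (4) gives $|\mathbb E\psi(Y)|\le2(3b_\gamma s)^\gamma$, and (8) follows.

Otherwise $\bar y-y_0\ge\bar y/2$ and $s\le\bar y/(1-\gamma)$. By (4) and Jensen's inequality,

$$\mathbb E\psi(Y)\ge\frac{\gamma\bar y}2\,\mathbb E(\bar y+|Z|)^{\gamma-1}\ge\frac{\gamma\bar y}2(\bar y+s)^{\gamma-1}\ge\frac\gamma4\bar y^\gamma.$$

The last step uses $(1+1/t)^t\le2$ for $t=1-\gamma$. ∎

**Lemma 3.** *Let Assumptions 1–5 hold, let $s\in[1+\gamma,2]$, and write $G(x)=1+\|\nabla f(x)\|$. Suppose that a $C^1$ function $U\ge0$ satisfies, for all $x$ and $d$,*

$$\|\nabla U(x)\|\le CG(x)^{s-\gamma},\qquad U(x+d)\le U(x)+\langle\nabla U(x),d\rangle+C\|d\|^2(G(x)+\|d\|)^{s-1-\gamma}.$$

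*If $\langle\nabla U,M\rangle\ge c_1\|\nabla f\|^s-c_2$ with $c_1>0$, then $\mathrm{Err}\le(c_2/c_1)^{1/s}$.*

*Proof.* Here constants may depend on everything except $T$. Let $d_k=\frac1n\sum_i\psi(g^e_{i,k})$ and $e_k^2=\sum_i\|x_{i,k}-\bar x_k\|^2$. Let $Y_k$ be the sum of the absolute values of all $np$ difference quotients at step $k$, whether queried or not. Put $\varrho=(n_c/p)^{1-\gamma}$, and write $\mathbb E_k$ for expectation given the past. By Sections 2.1 and 2.3 and by (4),

$$\begin{gathered}\bar x_{k+1}=\bar x_k-\eta d_k,\qquad \|d_k\|\le CY_k^\gamma,\qquad e_{k+1}\le(1-\alpha\rho_2(L))e_k+C\eta Y_k^\gamma,\\ \|\mathbb E_kd_k-\varrho M(\bar x_k)\|\le C(e_k+\delta_k)^\gamma.\end{gathered}\tag{9}$$

For a random sequence $z$, put $\|z\|_*=(\frac1T\sum_{k<T}\mathbb E\|z_k\|^s)^{1/s}$. Let $\Gamma=1+\|\nabla f(\bar x)\|_*$. The norms below are finite because the iterates have finite second moments.

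By (9), $\|e\|_*\le C\eta(1+\|Y\|_*)$. By Assumptions 3–5, $\|Y\|_*\le C(\Gamma+\|e\|_*)$. For large $T$ it follows that $\|Y\|_*\le C\Gamma$ and $\|e\|_*\le C\eta\Gamma$.

Now sum the upper bound on $U(\bar x_{k+1})$ over $k$ and apply Hölder's inequality:

$$\frac\varrho T\sum_{k<T}\mathbb E\langle\nabla U,M\rangle(\bar x_k)\le\frac{U(x_0)}{\eta T}+C\Gamma^{s-\gamma}(\|e\|_*+\|\delta\|_*)^\gamma+C\eta\Gamma^s=o(1)\Gamma^s.$$

Thus $c_1(\Gamma-1)^s\le c_2+o(1)\Gamma^s$. Jensen's inequality completes the proof. ∎

**Lemma 4.** *For $\kappa>\kappa_\gamma$ there are $n$ and $a(\kappa)>0$, with $a(\kappa)=a_\gamma-\mathcal O(1/\log\kappa)$, such that the following holds for all large $p$. There are $\kappa$-conditioned functions $f_1,\dots,f_n$ with a common $\mu$, satisfying Assumption 5 with $\sigma_2>0$. There are a closed curve $q$, a continuous function $\mathcal U\ge0$ on an open neighborhood of $q$ that vanishes on $q$, and numbers $u_0,c>0$, such that $\mathcal N=\{\mathcal U\le u_0\}$ is compact and:*

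*(i) $\|\nabla f\|\ge p^{a(\kappa)}\sigma_2$ on $\mathcal N$;*

*(ii) every solution of $\dot x=-M(x)$ in $\mathcal N$ satisfies $\mathcal U(x(t))\le e^{-ct}\,\mathcal U(x(0))$.*

*Proof.* See the appendix. ∎

We can now prove the theorems.

*Proof of Theorem 1.* Let $Y=\nabla F_I(x,\xi_I)$, with $I$ a uniformly random agent. Then $\mathbb EY=\nabla f(x)$ and $\mathbb E\psi(Y)=M(x)$. The coordinate variances of $Y$ satisfy $\sum_js_j^2\le\sigma^2$. Part (a) follows from the first claim of Lemma 2.

Summing (8) over the coordinates gives

$$\langle\nabla f,M\rangle\ge\frac\gamma4\|\nabla f\|^{1+\gamma}-13\,p^{(1-\gamma)/2}(b_\gamma\sigma)^{1+\gamma}.$$

Lemma 3 with $U=f-f^*$ and $s=1+\gamma$ proves (b).

For (c), let $x^*$ be the minimizer, and put $c=\mu(\kappa+1)/2$ and $z=c(x-x^*)$. Then $\|\nabla f(x)-z\|\le\theta\|z\|$. Take

$$U(x)=\frac{\lambda}{c(3-\gamma)}\sum_j|z_j|^{3-\gamma}.$$

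By (6),

$$\langle\nabla U,M\rangle\ge\vartheta^2\|z\|^2-\mathbb E\|Y-z\|^2\ge(\vartheta^2-\theta^2)\|z\|^2-\sigma^2.$$

Since $(1-\theta)\|z\|\le\|\nabla f\|\le2\|z\|$, Lemma 3 applies with $s=2$, $c_1=(\vartheta^2-\theta^2)/4$ and $c_2=\sigma^2$. ∎

*Proof of Theorem 2.* Take the instance of Lemma 4, start at a point of $q$, and stop when $\bar x_k$ first leaves $\mathcal N$. Up to that time, induction in (9) shows that $d_k$ is bounded and $e_k=\mathcal O(\eta)$ for large $T$.

Let each step last for time $\varrho\eta$. The errors $\varrho M(\bar x_k)-\mathbb E_kd_k$, multiplied by $\eta$, sum to $o(1)$ uniformly over windows of duration at most 2. By Azuma's inequality and a union bound, the stopped sums $\eta\sum(d_k-\mathbb E_kd_k)$ have norm at most $\eta^{1/4}$ on all such windows, except with probability $2pT^2\exp(-c'\eta^{-1/2})\to0$.

Suppose that, for a sequence $T\to\infty$, an exit occurs on this good event. Consider the last unit of time before the exit, or the whole path if it is shorter. By the Arzelà–Ascoli theorem, a subsequence of the interpolated paths converges to a solution of $\dot x=-M(x)$ in $\mathcal N$ that ends where $\mathcal U=u_0$. This solution either has duration 1 or starts on $q$. Both cases contradict Lemma 4(ii). So for large $T$ there is no exit on the good event, and Lemma 4(i) gives the claim. ∎

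**Remark 4.** The amplification comes from combining the powerball map with coordinate directions. With standard Gaussian directions $u$, the mean field is $\mathbb E[\psi(\langle Y,u\rangle)u]$. Apply (8) to $\langle Y,u\rangle$ and average over $u$. The inner product of this field with $\nabla f$ is then at least $\frac\gamma8\|\nabla f\|^{1+\gamma}-13(b_\gamma\sigma)^{1+\gamma}$, with no dependence on $p$.

## 4. Numerical Examples

Table 1 evaluates (5) at the exponents $\gamma<1$ tested in [6]. For $\gamma=1/2$, the substitution $t=\sinh(s/2)$ gives $b_\gamma=\max_t t/(1+2t^2)=1/\sqrt8$, and hence $\kappa_\gamma=17+12\sqrt2$.

**Table 1.** The constants in Theorems 1 and 2.

| $\gamma$ | equilibrium bias $b_\gamma$ | threshold $\kappa_\gamma$ | exponent $a_\gamma$ |
|---|---|---|---|
| 0.3 | 0.533 | 16.0 | 0.269 |
| 0.5 | 0.354 | 34.0 | 0.167 |
| 0.7 | 0.203 | 98.8 | 0.088 |
| 0.9 | 0.066 | 908 | 0.026 |

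These entries are evaluations of formulas, and we report no simulations. The construction behind Theorem 2 needs very large dimensions. It describes worst-case scaling and does not predict the outcome of a particular benchmark.

## 5. Conclusion

The worst-case error of ZOOM-PB is independent of the dimension below the condition number $\kappa_\gamma$ and polynomial in the dimension above it. The exponent approaches the non-convex worst case $a_\gamma$ as $\kappa$ grows, although every equilibrium has error at most $b_\gamma\sigma$. We have not settled the critical case $\kappa=\kappa_\gamma$, the exact exponent at a fixed $\kappa>\kappa_\gamma$, or the discontinuous case $\gamma=0$.

## Appendix A. Proof of Lemma 4

We first prescribe a closed curve and the gradients along it. We then show that these data come from $\kappa$-conditioned functions for which the curve is attracting. The coordinates form blocks $0,\dots,m$. The agents differ only in block $m$, and block $l+1$ drives block $l$.

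Scalar functions of time are real and 1-periodic. We write $|F|_k$ for the $L^k[0,1]$ norm and $\Delta_uF=F(\cdot+u)-F$. Integrals without limits are over $[0,1]$. A *polynomial* means a trigonometric polynomial. For degree at most $D$, Bernstein's inequality gives $|F'|_k\le2\pi D|F|_k$.

### A.1. Three tools

**Lemma 5.** *For every $\beta>1/b_\gamma$ there is a polynomial $\chi$ with $\int\chi=0$, $\int\psi(1+\chi)=0$ and $1<|\chi|_2<\beta$.*

*Proof.* Let $Y$ be a step function with the two-point law that maximizes (7). Approximate it in $L^2$ by polynomials $Y_k$, and choose constants $c_k$ with $\int\psi(Y_k-c_k)=0$. By (4) and strict monotonicity, $c_k\to0$. Divide $Y_k-c_k$ by its mean and subtract 1. The resulting polynomials satisfy both identities, and their norms tend to $1/b_\gamma>1$. ∎

The next lemma describes one stage. A slow coordinate driven by $Z(t)\chi(\Omega t)$ follows the envelope $Z$.

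**Lemma 6.** *Fix such a $\chi$. For every $\epsilon>0$ there are $\nu\ge1$ and $\epsilon'\in(0,1)$ with the following property. Let $Z,V$ be polynomials of degree at most $D$, with $|Z|_4\le2$ and $|V|_4\le\epsilon'$. Let $\Omega\ge D/\epsilon'$ be an integer, and put $w(t)=Z(t)\chi(\Omega t)+V(t)$. Then*

$$X'=-\nu D\,\psi(X+w)\tag{10}$$

*has a unique periodic solution. It depends continuously on $w$ in the uniform norm, and*

$$|X|_\infty\le|w|_\infty,\qquad |X'|_2\le C\nu D,\qquad |X-Z|_2\le\epsilon,$$

*where $C$ depends only on $\gamma$ and $\chi$.*

*Proof.* Since $\psi$ is increasing, the time-one map of (10) is well defined and nonexpansive. It preserves $[-|w|_\infty,|w|_\infty]$, so it has a fixed point. If $X,\tilde X$ are periodic solutions for $w,\tilde w$, then $X+w=\tilde X+\tilde w$ at each extremum of $X-\tilde X$. Hence $|X-\tilde X|_\infty\le|w-\tilde w|_\infty$. This gives uniqueness, continuity and the first bound.

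By periodicity, $\int\operatorname{sgn}(X)|X|^{4-\gamma}\psi(X+w)=0$. Multiplying (6) by $X^2$ and integrating gives $\vartheta^2\int X^4\le\int X^2w^2$. So $|X|_4\le|w|_4/\vartheta\le C$, and the second bound follows from (10).

Put $E=X-Z$, $G=X+w$ and $G_0=Z\,(1+\chi(\Omega\,\cdot))$, so that $G-G_0=E+V$. From $\int EE'=0$ we get

$$\Big|\int E\psi(G)\Big|=\frac1{\nu D}\Big|\int EZ'\Big|\le\frac C\nu.$$

Next, $\psi(G_0)=\psi(Z)\,\psi(1+\chi(\Omega\,\cdot))$. The last factor is bounded and has mean zero on every interval of length $1/\Omega$. Subtracting from $E\psi(Z)$ its moving average over such intervals, and using (4), gives

$$\Big|\int E\psi(G_0)\Big|\le C\sup_{0\le u\le1/\Omega}|\Delta_u(E\psi(Z))|_1\le C\big(\nu\epsilon'+(\epsilon')^\gamma\big).$$

The terms containing $V$ contribute at most $C\epsilon'$. Therefore

$$I:=\int(G-G_0)(\psi(G)-\psi(G_0))\le C\big(\nu^{-1}+\nu\epsilon'+(\epsilon')^\gamma\big).$$

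Let $S=1+|G|+|G_0|$. By the Cauchy–Schwarz inequality and (4),

$$|E+V|_2^2\le\Big(\int(G-G_0)^2S^{\gamma-1}\Big)^{1/2}\Big(\int S^3\Big)^{1/2}\le C\sqrt I.$$

Choose $\nu$ large and then $\epsilon'$ small. ∎

Call a $C^1$ function $\phi$ *$(\ell,\varepsilon)$-regular* on a set if, for all $x,x'$ in that set,

$$\begin{gathered}\|\nabla\phi(x')-\nabla\phi(x)\|\le\ell\|x'-x\|,\\ |\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle|\le\varepsilon\|x'-x\|^2.\end{gathered}\tag{11}$$

**Lemma 7.** *Let $c_-,c_+>0$ satisfy $\ell^2+2\varepsilon(c_-+c_+)\le c_-c_+$. An $(\ell,\varepsilon)$-regular function extends to the whole space, with the same values and gradients on the set, so that $\phi+\frac{c_-}2\|\cdot\|^2$ is convex and $(c_-+c_+)$-smooth.*

*Proof.* Let $R$ be the Taylor remainder in (11), and let $R'$ be the remainder with $x$ and $x'$ exchanged. Then $R+R'=\langle\nabla\phi(x')-\nabla\phi(x),x'-x\rangle$. Condition (2) for $\phi+\frac{c_-}2\|\cdot\|^2$ becomes

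$$\|\nabla\phi(x')-\nabla\phi(x)\|^2\le c_-c_+\|x'-x\|^2+2c_+R-2c_-R',$$

which follows from (11). ∎

### A.2. Parameters

Fix $\kappa_0>\kappa_\gamma$ and let $\kappa\ge\kappa_0$. Since $r(\kappa_0)b_\gamma>1$, Lemma 5 provides $\chi$ and $\varepsilon\in(0,1/200]$ with $|\chi|_2<(1-21\varepsilon)r(\kappa_0)$. Take $\nu$ and $\epsilon'$ from Lemma 6 for the accuracy $\epsilon=\varepsilon^2$.

From now on, $C$ denotes constants that depend only on these choices, and thus only on $\gamma$ and $\kappa_0$. We choose a small $\omega>0$ and a large even $n$ in terms of these constants. Finally we let $m\to\infty$. The symbols $\mathcal O$ and $o$ refer to this limit, with everything else fixed.

Let $J=1+\deg\chi$, and let $K$ be the least multiple of $J$ with $K\ge r^2/\omega$. Set

$$Q=\bigg\lceil\frac{K^{2/(1-\gamma)}|\chi|_2^2}{(1-20\varepsilon)^2r^2}\bigg\rceil,\qquad \Lambda=\frac{K^{1/(1-\gamma)}}{\sqrt Q}.$$

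These are the frequency ratio, the size ratio and the gain between consecutive blocks. For small $\omega$,

$$Q\ge K,\qquad \Lambda^2\le\omega K,\qquad 1<\frac{(1-21\varepsilon)r}{|\chi|_2}\le\Lambda\le\frac{(1-20\varepsilon)r}{|\chi|_2}.\tag{12}$$

Put $D_l=K^l$ and $\Omega_l=D_{l+1}/J$. For small $\omega$ we have $\Omega_l/D_l\ge\max\{3,1/\epsilon'\}$. For $l<m$, let

$$N_l=3KQ^l,\qquad s_l=(\nu D_l)^{-1/(1-\gamma)},\qquad A_l=s_l\sqrt{N_l}.$$

For the last block, let

$$N_m=m^4N_{m-1},\qquad s_m=m^{-1}(nD_m)^{-1/(1-\gamma)},\qquad A_m=s_m\sqrt{nN_m}.$$

Then $A_l=\Lambda A_{l+1}$ for $l\le m-2$, while $A_m/A_{m-1}$ is a fixed multiple of $m$. For large $m$ we thus have $A_l\le\Lambda A_{l+1}$ for all $l<m$.

Block $l<m$ has coordinates $j\in\{1,\dots,N_l\}$. Block $m$ has coordinates $(j,k)\in\{1,\dots,N_m\}\times\mathbb Z_n$. In either case, let $[F]_l(t)$ be the vector in block $l$ with entries $s_lF(t+j/N_l)$. We omit the subscript when it is clear.

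For polynomials $F,G$ of degree less than $N_l/2$,

$$\langle[F]_l(t),[G]_l(t')\rangle=A_l^2\int F(\cdot+t)\,G(\cdot+t').\tag{13}$$

This covers degree $D_{l+1}$ for $l<m$, and degree $D_m$ for $l=m$. For any $C^1$ function $F$, comparison with a step function gives

$$\|[F]_l(t)\|\le A_l\big(|F|_2+|F'|_2/N_l\big).\tag{14}$$

### A.3. The closed curve

**Envelopes.** Let $Z_0=\sqrt2\cos2\pi t$. Given $Z_l$ of degree at most $D_l$ with $|Z_l|_2=1$, put

$$W_l(t)=Z_l(t)\chi(\Omega_lt).$$

The frequencies of $W_l$ satisfy $\Omega_l/2<|k|\le D_{l+1}$. Distinct pairs of frequencies of the two factors have distinct sums, so $|W_l|_2=|\chi|_2$.

Define $Z_{l+1}$ by

$$|\hat Z_{l+1}(k)|^2=(1-\varepsilon)\frac{|\hat W_l(k)|^2}{|\chi|_2^2}+\frac\varepsilon{2D_{l+1}},\qquad1\le|k|\le D_{l+1},$$

with all other Fourier coefficients zero. Then $|Z_{l+1}|_2=1$.

Give the positive frequencies independent uniform phases. Then $\mathbb E|Z_{l+1}|_4^4\le3$. The Salem–Zygmund bound [24, Ch. 6] states that such a polynomial satisfies $|Z_{l+1}|_\infty\le C\sqrt{\log(2D_{l+1})}$ with probability at least $1/2$. We can therefore fix the phases so that, for all $l\le m$,

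$$|Z_l|_4\le2,\qquad |Z_l|_\infty=\mathcal O(\sqrt m).\tag{15}$$

For $0<u\le1/2$, Parseval's identity gives

$$\begin{gathered}\sqrt\varepsilon\min\{1,D_lu\}\le|\Delta_uZ_l|_2\le2\pi\min\{1,D_lu\},\\ |\Delta_uW_l|_2\le(1-\varepsilon)^{-1/2}|\chi|_2\,|\Delta_uZ_{l+1}|_2.\end{gathered}\tag{16}$$

For the lower bound, use $\sin\pi ku\ge2ku$ when $D_lu\le1/2$. Otherwise use $\sum_{k=1}^{D_l}\cos2\pi ku\le1/(4u)$. Letting $u\to0$ also gives $|Z_l'|_2\ge\sqrt\varepsilon D_l$.

**Profiles.** Put $V_l=\lambda_lZ_l'/D_l$, where $\lambda_0=0$ and the other $\lambda_l$ are chosen next. For $l<m$, let $X_l$ be the periodic solution of

$$X_l'=-\nu D_l\,\psi(X_l+W_l+V_l).\tag{17}$$

For the last block, put $X_m=Z_m$ and $W_m=0$.

A gradient does no net work along a closed curve. We arrange this stage by stage, by choosing $\lambda_{l+1}$ so that

$$A_l^2\int W_lX_l'+A_{l+1}^2\int V_{l+1}X_{l+1}'=0.\tag{18}$$

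By Lemma 6 and (12), the first term has absolute value at most $C\omega A_{l+1}^2D_{l+1}$. If $|\lambda_{l+1}|\le\epsilon'/(4\pi)$, then $|V_{l+1}|_4\le\epsilon'$, so $|X_{l+1}-Z_{l+1}|_2\le\varepsilon^2$. Hence

$$\int Z_{l+1}'X_{l+1}'=|Z_{l+1}'|_2^2-\int Z_{l+1}''(X_{l+1}-Z_{l+1})\ge\frac\varepsilon2D_{l+1}^2.$$

The second term of (18) is continuous in $\lambda_{l+1}$. For small $\omega$, the intermediate value theorem gives a solution with $|\lambda_{l+1}|\le C\omega\le\epsilon'/(4\pi)$. Since $A_{m-1}/A_m\to0$, we also have $\lambda_m=o(1)$.

Define the curve $q$ and a vector $w$ along it, block by block, by

$$q^l=[X_l],\qquad w^l=[W_l+V_l].$$

Because $s_l^{\gamma-1}=\nu D_l$, equation (17) becomes

$$\dot q^l=-\psi(q^l+w^l),\qquad l<m.\tag{19}$$

By (18), the function $H(t)=\int_0^t\langle w,\dot q\rangle$ is periodic.

### A.4. Two-point estimates

Take times $t,t'$ with $u=|t'-t|\in(0,1/2]$, and write $\Delta$ for increments from $t$ to $t'$. We claim that

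$$\|\Delta w\|<(1-11\varepsilon)r\|\Delta q\|,\qquad |\Delta H-\langle w(t),\Delta q\rangle|<\varepsilon\|\Delta q\|^2.\tag{20}$$

Put $d_l=A_l\min\{1,D_lu\}$ and $\mathcal Z^2=\sum_l\|\Delta[Z_l]\|^2$. By (13) and (16), $\sum_ld_l^2\le\mathcal Z^2/\varepsilon$.

For $l<m$, split $X_l=P_l+Y_l$, where $P_l$ contains the frequencies $|k|\le\Omega_l/2$. Put $P_m=Z_m$ and $Y_m=0$. Since $|X_l'|_2\le CD_l$, we have $|Y_l|_2\le C/K$. At all times,

$$\|[Y_l]\|\le\frac{CA_l}K,\qquad \|q^l\|+\|w^l\|\le CA_l,\qquad \|\dot q^l\|+\|[Y_l']\|\le CA_lD_l.\tag{21}$$

The first two bounds follow from (13) and (14). For the third, use $|\psi(x)|\le1+|x|$ in (17), and apply (13) to $P_l'$.

**The first inequality.** By (21) and (12), $\|\Delta[Y_l]\|\le C\omega d_{l+1}$ for $l<m$. Keeping only the frequencies $|k|\le D_l$ and using (16), we get

$$|\Delta_uP_l|_2\ge|\Delta_uZ_l|_2-2\pi\varepsilon^2\min\{1,D_lu\}\ge(1-\varepsilon)|\Delta_uZ_l|_2.$$

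For small $\omega$ it follows that

$$\|\Delta q\|\ge(1-\varepsilon-C\omega)\mathcal Z\ge(1-2\varepsilon)\mathcal Z>0.\tag{22}$$

On the other hand, $\|\Delta[V_l]\|\le C\omega d_l$. So (16) and (12) give

$$\|\Delta w\|\le\big((1-\varepsilon)^{-1/2}\Lambda|\chi|_2+C\omega\big)\mathcal Z\le(1-18\varepsilon)r\mathcal Z.$$

Together with (22), this proves the first inequality in (20).

**The second inequality.** The frequencies of $W_l$ and $P_l'$ are disjoint. By (13), $[W_l]$ and $[P_l']$ are orthogonal at any two times. Hence $\Delta H-\langle w(t),\Delta q\rangle=\sum_{l<m}R_l$, where

$$R_l=\int_t^{t'}\big\langle[W_l]-[W_l](t),[Y_l']\big\rangle+\int_t^{t'}\big\langle[V_{l+1}]-[V_{l+1}](t),\dot q^{l+1}\big\rangle.$$

Bernstein's inequality, (21) and (12) give

$$|R_l|\le Cu^2\big(A_l^2D_lD_{l+1}+\omega A_{l+1}^2D_{l+1}^2\big)\le C\omega A_{l+1}^2D_{l+1}^2u^2.$$

We also need a bound that does not grow with $u$. Consider the functions $\langle[W_l],[Y_l']\rangle$ and $\langle[V_{l+1}],\dot q^{l+1}\rangle$. Both are bounded by $C\omega A_{l+1}^2D_{l+1}$. They have periods $1/N_l$ and $1/N_{l+1}$, each at most $1/D_{l+1}$. By (18), their means are opposite. The integral of their sum over any interval is therefore at most $C\omega A_{l+1}^2$ in absolute value.

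The remaining terms of $R_l$ are $\langle[W_l](t),\Delta[Y_l]\rangle$ and $\langle[V_{l+1}](t),\Delta q^{l+1}\rangle$. They obey the same bound by (21). Thus $|R_l|\le C\omega d_{l+1}^2$. Summing over $l$ and using (22) proves (20) for small $\omega$.

### A.5. Driving the last block

Let $B=n^{1/(1-\gamma)}$, and define two zero-sum vectors indexed by $\mathbb Z_n$:

$$\beta=(1,-1,B,-B,\dots,B,-B),\qquad \beta'=(1,1,-1,-1,0,\dots,0).$$

Consider the equation

$$\sum_{i\in\mathbb Z_n}\psi(g+\beta_i+\zeta\beta_i')=h.\tag{23}$$

It holds at $g=\zeta=h=0$. At that point the left side is smooth, its $g$-derivative lies in $[2\gamma,3\gamma]$, and its $\zeta$-derivative is $2\gamma(1-1/n)$. So (23) has a smooth solution $\zeta(g,h)$ near the origin, with Lipschitz constant at most $C$. Only the size of the neighborhood depends on $n$.

Let $\zeta_j(t)$ be this solution for

$$g=\frac{(Z_m+V_m)(t+j/N_m)}m,\qquad h=-\frac{Z_m'(t+j/N_m)}{mD_m}.$$

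Both arguments are $o(1)$ by (15). Define the offset of agent $i$, a vector in block $m$, by

$$o_i(t)_{(j,k)}=ms_m\big(\beta_{i+k}+\zeta_j(t)\beta'_{i+k}\big).$$

Since $(ms_m)^{\gamma-1}=nD_m$, equation (23) gives

$$\dot q^m=-\frac1n\sum_i\psi(q^m+w^m+o_i).\tag{24}$$

The entries of $o_i$ sum to zero over $k$, so $o_i(t)\perp q^m(t')$ for all $t,t'$. Only four entries of $\beta'$ are nonzero, so (13) and (16) give

$$\|o_i\|\le2BmA_m,\qquad \|\Delta o_i\|\le Cn^{-1/2}\|\Delta q^m\|.\tag{25}$$

### A.6. The cost functions

By (13) and (16), $q^m$ is a smooth embedded closed curve. Its speed $v$ is constant, and

$$A_mD_m/C\le v\le CA_mD_m,\qquad \|\ddot q^m\|\le CA_mD_m^2.$$

For $l<m$ we have $\|\dot w^l\|\le CA_lD_{l+1}$. The sequences $A_lD_l$ and $A_l^2D_l$ increase geometrically by (12). Since $A_{m-1}=\mathcal O(A_m/m)$ and $\lambda_m=o(1)$,

$$\|\dot w\|=o(1)v,\qquad \|\dot q\|\le2v,\qquad \|\dot o_i\|\le Cn^{-1/2}v.\tag{26}$$

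For $x$ near $q$, let $\tau\in\mathbb R/\mathbb Z$ be the parameter of the point of $q^m$ nearest to $x^m$, and put $y=x-q(\tau)$. The function $\tau$ is smooth and depends only on block $m$. It satisfies

$$\langle y^m,\dot q^m(\tau)\rangle=0,\qquad \nabla\tau=\frac{\dot q^m(\tau)}{v^2-\langle y^m,\ddot q^m(\tau)\rangle}.\tag{27}$$

Define

$$\phi(x)=H(\tau)+\langle w(\tau),y\rangle,\qquad \phi_i(x^m)=\langle o_i(\tau),y^m\rangle.$$

Since $H'=\langle w,\dot q\rangle$ and $o_i\perp\dot q^m$,

$$\nabla\phi=w(\tau)+\langle\dot w(\tau),y\rangle\nabla\tau,\qquad \nabla\phi_i=o_i(\tau)+\langle\dot o_i(\tau),y^m\rangle\nabla\tau.\tag{28}$$

These gradients are $C^1$. On the curve, the Hessians have norms at most $4\|\dot w\|/v$ and $4\|\dot o_i\|/v$. By (26), both norms are less than $\varepsilon$ for large $n$ and $m$.

On sufficiently thin tubes around $q$ and $q^m$, therefore, $\phi$ is $((1-11\varepsilon)r,\varepsilon)$-regular and each $\phi_i$ is $(\varepsilon,\varepsilon)$-regular. For pairs of points closer than a small fixed distance, this follows from the Hessian bounds. For all other pairs, it follows by compactness from the strict inequalities on the curve. These are (20) for $\phi$, and (25) with orthogonality for $\phi_i$. We need no lower bound on the width of the tubes.

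**Extending $\phi_i$.** Put $B_0=3BmA_m$. On a thin tube, $\|\nabla\phi_i\|\le B_0$, $|\phi_i|\le B_0^2$ and $\|x^m\|\le2A_m$. Define also $\phi_i=0$ and $\nabla\phi_i=0$ for $\|x^m\|\ge4B_0/\varepsilon$. This region is at distance at least $2B_0/\varepsilon$ from the tube, so regularity is preserved.

Lemma 7 with $c_\pm=5\varepsilon$ now gives an extension with $5\varepsilon$-Lipschitz gradient. In particular, $\|\nabla\phi_i\|\le20B_0$ everywhere.

**Extending $\phi$.** Let $\mu=(\kappa+1)/(2\kappa)$. Then $(1-\mu)(\kappa\mu-1)=r^2$, and $\kappa\mu-\mu\le3r^2$ because $\kappa>5$. Take $c_-=1-\mu-5\varepsilon$ and $c_+=\kappa\mu-1-5\varepsilon$. Then

$$c_-c_+-2\varepsilon(c_-+c_+)\ge r^2-7\varepsilon(\kappa\mu-\mu)\ge(1-21\varepsilon)r^2\ge(1-11\varepsilon)^2r^2.$$

So Lemma 7 extends $\phi$ as well.

Finally, set

$$f_i(x)=\tfrac12\|x\|^2+\phi(x)+\phi_i(x^m).$$

Each $f_i$ is $\mu$-strongly convex and $\kappa\mu$-smooth. Assumption 5 holds on the whole space with

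$$\sigma_2=40B_0=\mathcal O(m^2\Lambda^{-m}A_0).\tag{29}$$

By (19), (24) and (28), the curve solves $\dot q=-M(q)$.

Block 0 of $\nabla f(q)$ is $q^0+w^0$. Its inner product with $[Z_0]$ is at least $(1-\varepsilon^2-C/K)A_0^2$, by (13) and (21). Since $\|[Z_0]\|=A_0$,

$$\|\nabla f\|\ge A_0/2\quad\text{in a neighborhood of }q.\tag{30}$$

### A.7. Stability

We work in a tube thin enough that the denominator in (27) is at least $v^2/2$. Put

$$\mathcal U_1=\max_{l<m}\frac{\|y^l\|_\infty}{ms_l},\qquad \mathcal U_2=\frac{\|y^m\|}{A_m},\qquad e=\max_i\big|\langle\dot w,y\rangle+\langle\dot o_i,y^m\rangle\big|.$$

We have $\|y^l\|\le mA_l\,\mathcal U_1$ for $l<m$, and

$$\sum_{l<m}mA_l^2D_{l+1}=\mathcal O(mA_{m-1}^2D_m)=o(1)\,vA_m.$$

With (26), this gives

$$\frac e{vA_m}\le o(1)\,\mathcal U_1+\big(o(1)+Cn^{-1/2}\big)\mathcal U_2.\tag{31}$$

**The last block.** Let $j$ now denote any coordinate of block $m$. By (24), (28) and the mean value theorem,

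$$M_j(x)=-\dot q_j(\tau)+k_j\big(y_j+\tilde e_j\,\partial_j\tau\big),\qquad |\tilde e_j|\le e.\tag{32}$$

Here $k_j$ is an average over the agents of values of $\psi'$. In a thin tube it is close to $D_m$ times the $g$-derivative in (23), so $\gamma D_m\le k_j\le4\gamma D_m$.

Along a solution of $\dot x=-M(x)$, equations (27) and (32) give

$$\frac12\frac d{dt}\|y^m\|^2\le-\gamma D_m\|y^m\|\big(\|y^m\|-8e/v\big).$$

They also give $|\dot\tau-1|\le C\big(\mathcal U_2+e/(vA_m)\big)$, since $\dot\tau=-\langle\nabla\tau,M\rangle$. For large $n$ and $m$, (31) therefore yields a constant $C_1$ with

$$\dot{\mathcal U}_2\le-\gamma D_m\big(\tfrac12\mathcal U_2-o(1)\,\mathcal U_1\big),\qquad |\dot\tau-1|\le C_1\mathcal U_2+o(1)\,\mathcal U_1.\tag{33}$$

The first inequality is used only where $\mathcal U_2>0$.

**The other blocks.** Let $j$ belong to block $l<m$, and put $g_j=q_j(\tau)+w_j(\tau)$. By (15) and Lemma 6, $|g_j|\le ms_l$ for large $m$. By (19) and (28),

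$$\dot y_j=-\big(\psi(g_j+y_j)-\psi(g_j)\big)+\psi(g_j)(\dot\tau-1).$$

If $\mathcal U_1\le1$ and $y_j\ne0$, then (4) gives

$$\frac d{dt}\frac{|y_j|}{ms_l}\le-(ms_l)^{\gamma-1}\Big(\frac\gamma2\,\frac{|y_j|}{ms_l}-|\dot\tau-1|\Big).\tag{34}$$

Set $\mathcal U=\max\{\mathcal U_1,\,8C_1\mathcal U_2/\gamma\}$ and fix a large $m$. By (33) and (34), each of the finitely many terms that attains a positive maximum has derivative at most $-c\,\mathcal U$, for some $c>0$. This proves (ii). Since $\mathcal U$ is a norm of $y$, its small sublevel sets are compact and lie in the region where all these estimates and (30) hold.

### A.8. Counting coordinates

The construction uses $p_m=\Theta(m^4Q^m)$ coordinates. Given a large $p$, take the largest $m$ with $p_m\le p$. For each remaining coordinate, add $\frac12x_j^2$ to every $f_i$ and include $|x_j|$ in the maximum that defines $\mathcal U$. This preserves (ii), because $|\psi(x_j)|\ge|x_j|$ when $|x_j|\le1$.

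By (29) and (30), on $\mathcal N$ we have

$$\frac{\|\nabla f\|}{\sigma_2}\ge\frac{\Lambda^m}{\mathcal O(m^2)}=p^{\log\Lambda/\log Q-o(1)}.$$

So (i) holds for all large $p$ with $a(\kappa)=(1-1/\kappa)\log\Lambda/\log Q$. This exponent is positive by (12), and $\kappa_0>\kappa_\gamma$ was arbitrary.

Finally, keep $\kappa_0$ fixed and let $\kappa\to\infty$. Up to constant factors, $\Lambda$ is $r$, $K$ is $r^2$, and $Q$ is $r^{4/(1-\gamma)-2}=r^{1/a_\gamma}$. Hence $a(\kappa)=a_\gamma-\mathcal O(1/\log\kappa)$. ∎
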